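\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{openproblem}{Open problem}

\renewcommand{\labelitemi}{$\star$}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Zed}{\mathbb{Z}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\PURG}{\mathrm{PURG}}
\newcommand{\URG}{\mathrm{URG}}
\newcommand{\UG}{\mathrm{UG}}
\newcommand{\Halt}{\mathrm{Halt}}
\newcommand{\tos}{\xrightarrow{*}}
\newcommand{\toplus}{\xrightarrow{+}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

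\title{Petri Net Reachability Graphs:\\
Degrees of Unsolvability of the Theory of a Single Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Darondeau, Demri, Meyer and Morvan proved that first-order model checking
is undecidable on unlabelled reachability graphs of Petri nets, and asked
whether one fixed net can have an undecidable theory. We show that it can.
With the one-step relation as the only predicate, the Turing degrees of
these theories are exactly the computably enumerable degrees, and seven
places and two variables suffice for each degree. With the reachability
relation as the only predicate, we obtain one net with five places and a
semilinear reachability set whose existential theory (negated atoms allowed)
is undecidable and whose full theory is equivalent to true arithmetic. This
net has three unbounded places, the least possible number. Nets may have
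weighted arcs and self-loops.
\end{abstract}

\section{Introduction}

\paragraph{\em Reachability sets and reachability graphs.}
Reachability of a given marking in a Petri net is decidable~\cite{Mayr}, and
is now known to be Ackermann-complete~\cite{LS19,CO21,Ler21}. Questions about
all reachable markings at once can be harder. Rabin and Hack showed that
inclusion and equality of two reachability sets are undecidable~\cite{Hack}.
Jan\v{c}ar proved that this persists with five unbounded places and with one
of the two nets fixed~\cite{Jancar}. Darondeau, Demri, Meyer and
Morvan~\cite{DDMM} carried undecidability over to languages that can mention
neither tokens nor transitions. Their main theorem gives a two-variable
sentence $\varphi$ for which it is undecidable, given a net $N$, whether the
graph $(\Reach(N),\to)$ satisfies $\varphi$. They also prove undecidability
when the only predicate is the reachability relation $\tos$ or its strict
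version $\toplus$.

\paragraph{\em Motivations.}
These reductions place the instance in the net. They leave open the
possibility that every single reachability graph has a decidable theory, by an
algorithm that cannot be computed from the net. Whether this is so is asked at
the end of~\cite[Section~3.1]{DDMM}. Fixed systems have been studied in other
settings. Schulz~\cite{Schulz} obtains undecidability on grids with labelled
edges and regular constraints on paths. Draghici, Haase and
Ryzhikov~\cite{DHR} relate reachability in a fixed counter system to
arithmetic on initial segments of $\Nat$. We know of no earlier answer for
unlabelled reachability graphs. We give one, and we determine how undecidable
the theory of a net can be.

\paragraph{\em Contributions.}
As in~\cite{DDMM}, nets may have weighted arcs and self-loops. We prove the
following; Table~\ref{tab} compares these results with the earlier ones.
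\begin{itemize}
\item Every computably enumerable (c.e.) set $A$ can be encoded in a net with
seven places. Membership in $A$ is expressed by two-variable sentences over
$\to$, and the entire first-order theory of the graph is decidable with oracle
$A$ (Theorem~\ref{thm:main}). This gives a fixed net with an undecidable
theory, and it implies the main theorem of~\cite{DDMM}.
\item The Turing degrees of the $\FO(\to)$ theories of reachability graphs are
exactly the c.e.\ degrees. Model checking of arbitrary nets against arbitrary
$\FO(\to,=)$ sentences many-one reduces to the two-variable theory of one net
(Corollaries~\ref{cor:degrees} and~\ref{cor:universal}).
\item There is a net with five places, three of them unbounded, and a
semilinear reachability set, whose existential $\FO(\tos)$ theory is
undecidable and whose full $\FO(\tos)$ theory is equivalent to true arithmetic
(Theorem~\ref{thm:star}). Existential formulae may contain negated atoms. The
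result holds both on the reachable markings and on all markings. It settles
Open problems~2 to~5 of~\cite{DDMM}. With two unbounded places, the theory of
the reachable markings is always decidable.
\end{itemize}

Several ingredients come from earlier work. Weak computation goes back to
Rabin and Hack, and repeated weak multiplication to Hopcroft and
Pansiot~\cite{HP}. Recognising a faithful simulation by the maximal value of a
weakly computed counter, through comparison with a lossy copy, is
Jan\v{c}ar's idea. Exact weak multiplication is used to enforce divisibility
in~\cite{CLLLM}. Reading the origin of a marking from its predecessors is the
schema of~\cite{DDMM}. The use of locality to obtain theories of prescribed
c.e.\ degree goes back to Hanf~\cite{Hanf}. We add two things. One is a net in
which \emph{every} local pattern can be counted relative to $A$. The other is a
way of naming control states by existential formulae over $\tos$ alone.

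\paragraph{\em Structure of the paper.}
Section~\ref{sec:prelim} fixes notation and collects tools.
Section~\ref{sec:step} treats the one-step relation, and
Section~\ref{sec:star} the reachability relation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Petri nets and counter systems}\label{sec:encoding}
We use the definitions of~\cite{DDMM}. For markings $M,M'$ of a net $N$, we
write $M\to M'$ if firing some transition leads from $M$ to $M'$. The graph
$(\Reach(N),\to)$ is denoted by $\PURG(N)$. The structure $\URG(N)$ has the
same domain and also carries $\tos$, $\toplus$ and equality. The structure
$\UG(N)$ carries these relations on all markings, reachable or not. We never
use a predicate for the initial marking. A place is \emph{unbounded} if it
takes infinitely many values on $\Reach(N)$.

\begin{theorem}[\cite{Mayr}]\label{thm:mayr}
The relation $M\tos M'$ is decidable, uniformly in the net.
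\end{theorem}

A \emph{$d$-VASS} has finitely many states and finitely many transitions
$(s,\delta,s')$ with \emph{effect} $\delta\in\Zed^d$. Such a transition leads
from the configuration $(s,w)$ to $(s',w+\delta)$ when $w$ and $w+\delta$ lie
in $\Nat^d$. It is \emph{null} if $\delta=0$, and a \emph{loop} if $s=s'$.

A $d$-VASS with states $0,\dots,k$ is encoded by a net with $d$ counter places
and two control places. The transition $(i,\delta,j)$ consumes $(i,k-i)$ from
the control places, produces $(j,k-j)$ there, and applies $\delta$ to the
counters. \emph{Layer $h$} is the set of markings with $h$ control tokens in
total. Transitions preserve layers, and none is enabled below layer $k$. The
pairs $(i,k-i)$ are pairwise incomparable, so layer $k$ is isomorphic to the
configuration graph of the VASS. We identify the two.

\subsection{Languages and theories}
$\FO(\mathtt P)$ is first-order logic with the predicates in $\mathtt P$;
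equality is available only if it is listed. $\exists\FO(\mathtt P)$ consists
of the prenex formulae with only existential quantifiers and an arbitrary
Boolean matrix. The \emph{theory} of a structure in a language is the set of
sentences of that language which it satisfies.

Modal formulae are built from $\top$ and $\bot$ with Boolean connectives, the
forward modalities $\Box,\Diamond$ and the backward modalities
$\Box^{-1},\Diamond^{-1}$. They translate into $\FO(\to)$ with two variables.
A modal formula is \emph{valid} in a graph if it holds at every vertex.

We write $\Halt$ for the halting set. A set is \emph{truth-table reducible} to
$\Halt$ if each membership question can be effectively turned into a Boolean
combination of statements $e\in\Halt$. \emph{True arithmetic} is the
first-order theory of $(\Nat,0,1,+,\times)$.

\subsection{Locality and Presburger arithmetic}
Distances and degrees in a directed graph ignore the orientation of edges. A
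\emph{ball} is the subgraph induced by the vertices within a given distance of
a distinguished centre. A \emph{Hanf sentence} says that at least $m$ vertices
have their ball of radius $k$ isomorphic to a given finite pointed graph.

\begin{theorem}[\cite{Hanf,Seese}; see {\cite[Theorem~2.4]{BK}}]\label{thm:hanf}
From a sentence of $\FO(\to,=)$ and a number $D$, one can compute a Boolean
combination of Hanf sentences that is equivalent to it on all graphs, finite
or infinite, of degree at most $D$.
\end{theorem}

A quantifier-free Presburger formula is a Boolean combination of linear
inequalities and congruences with integer coefficients. In the next lemma, the
period does not depend on the constants or on the coefficients of $z$.

\begin{lemma}\label{lem:period}
For every $k$ there is $L\geq1$ with the following property. Let $\chi(x,y,z)$
be a quantifier-free Presburger formula in which all moduli, and all
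coefficients of $x$ and $y$, have absolute value at most $k$. Then one can
compute $z_0$ from $\chi$ such that, for $z\geq z_0$, the truth of
$\exists x\exists y\,\chi$ depends only on $z\bmod L$.
\end{lemma}

\begin{proof}
Eliminate $y$ by Cooper's procedure~\cite{Cooper}. It multiplies each atom by
a factor at most $k!$, so that all nonzero coefficients of $y$ agree up to
sign. It renames this multiple of $y$ as a new variable, adding one congruence
of modulus at most $k!$. It then forms a finite disjunction, in which the new
variable is replaced by a constant, or by a bound from one of the inequalities
plus a constant, and in which some inequalities are replaced by truth values.
The resulting moduli and coefficients of $x$ are therefore bounded in terms of
$k$ alone.

After $x$ is eliminated in the same way, the moduli are still bounded in terms
of $k$. Let $L$ be the factorial of this bound. The remaining inequalities
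involve only $z$, so they are constant beyond a computable threshold.
\end{proof}

\section{Theories of the One-Step Relation}\label{sec:step}

Fix a c.e.\ set $A\subseteq\Nat$. Our net simulates a deterministic machine
with counters $a,b,c$, which displays the elements of $A$ in $c$. Two more
counters $x,y$ weakly compute $2^a3^b$. The net cannot test $a$ or $b$ for
zero, so it guesses the residue of $2^a3^b$ modulo $6$. A wrong guess makes
$x+y$ fall below $2^a3^b$ for good.

To control the degree of the theory, we must also prevent sentences from
extracting more than $A$. We neutralise faulty simulations by making
\emph{all} configurations of the machine with $x+y<2^a3^b$ reachable. We also
arrange that the faithful run has a regular shape, so that its local patterns
eventually repeat.

\subsection{A machine with a regular run}
We start from a deterministic register program that never halts. Its registers
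are initially zero. It has the usual instructions \emph{increment} and
\emph{test and decrement}, and three others. The instructions \emph{up} and
\emph{down} change an output counter $c$, initially zero, by $1$ and $-1$. The
instruction \emph{signal} changes nothing. The program never tests $c$, but
keeps a copy of it in a register.

The program works in stages $s=0,1,\dots$, and stage $s$ starts with $c=s$. An
element $e$ is treated at the first stage $s\geq e$ such that $e$ appears
within $s$ steps of the enumeration of $A$. To treat $e$, the program lowers
$c$ to $e$, signals, and raises $c$ back to $s$. Each stage ends with
\emph{up}. Thus $c\leq r$ occurs only in the stages $s\leq r$ and in those that
treat an element of $A\cap[0,r]$. We obtain two properties.
\begin{enumerate}[(P1)]
\item The values of $c$ at signals are exactly the elements of $A$.
\item With oracle $A$, one can compute from $r$ a time after which $c>r$
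forever.
\end{enumerate}

We compile the program into a deterministic machine $\cM$ with counters
$v=(a,b,c)$, using a variant of Minsky's encoding~\cite{Minsky} in which $a+b$
never decreases. A step of $\cM$ is determined by its state and by which of
$a,b$ are zero. Assign distinct primes $p_i$ to the registers, and let $K$ be a
larger prime.

The machine starts in a state $q_0$ with $v=0$, and its first step adds
$(0,1,0)$. It then works in \emph{rounds} $n=0,1,\dots$ Round $n$ simulates the
$n$th executed instruction $\ell_n$. It starts from $(a,b)=(0,G_n)$, where
\[
G_n=K^{2n}\prod_i p_i^{r_i}
\]
and the $r_i$ are the current register values. Let $p$ be the prime of the
register used by $\ell_n$, or $p=1$ if there is none. The round consists of two
sweeps.
\begin{itemize}
\item The first sweep adds $(K,-1)$ to $(a,b)$ until $b=0$, and counts its
steps modulo $p$. Its first step also updates $c$ if $\ell_n$ is \emph{up} or
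\emph{down}. At the end, the state shows whether $p$ divides $G_n$. This
determines the next instruction, and the factor $\lambda_n\in\{p,1,1/p\}$ by
which $\prod_i p_i^{r_i}$ must change.
\item The second sweep runs until $a=0$. If $\lambda_n$ is an integer, each
step adds $(-1,K\lambda_n)$. Otherwise the sweep repeats a cycle of $p-1$ steps
$(-1,1)$ followed by one step $(-1,K-p+1)$.
\end{itemize}
There is no idle step between sweeps. A state records the instruction, the
sweep, the step count modulo $p$ and, in the second sweep, the factor
$\lambda_n$. Let $Q$ be the set of states. Those that record a \emph{signal}
instruction are \emph{signal states}.

Let $H\subseteq Q\times\Nat^3$ be the set of configurations on the run of
$\cM$. The configurations \emph{of round $n$} are those reached by the steps of
that round. We shall use the following facts.
\begin{enumerate}[(M1)]
\item The effect $\Delta$ of every step satisfies $\Delta_1,\Delta_2\geq-1$ and
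$2^{\Delta_1}3^{\Delta_2}>1$. A step that decrements $a$ or $b$ is prescribed
only when that counter is positive.
\item In round $n$, the counter $c$ has a constant value $c_n$, and
$G_n\leq a+b\leq G_{n+1}$. Moreover $G_{n+1}=K^2\lambda_nG_n>2G_n$. In
particular, $H$ is decidable.
\item The statement that $(q,a,b,c_n)$ is a configuration of round $n$ is
expressed by a quantifier-free Presburger formula in $(a,b,G_n)$, which depends
only on $q$, $\ell_n$ and $\lambda_n$.
\end{enumerate}
For (M3), note that after $j$ steps of a sweep the pair $(a,b)$ is, according
to the case,
\[
(Kj,\;G_n-j),\qquad (KG_n-j,\;K\lambda_nj)\qquad\text{or}\qquad
\bigl(KG_n-j,\;K\lfloor j/p\rfloor+(j\bmod p)\bigr).
\]
The range of $j$ is $[1,G_n]$ in the first sweep and $[1,KG_n]$ in the second.
It remains to eliminate the quantifier on $j$.

\subsection{Encoding the set in a reachability graph}

\noindent\emph{Construction.} Put $F(v)=2^a3^b$ for $v=(a,b,c)$. We define a
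$5$-VASS $\cV_A$ with counters $(v;x,y)$. Its \emph{main states} are those of
$Q$ and a new state $\gen$. A \emph{move} is a tuple $m=(q,\rho,\Delta,q')$
with $\rho\in\{0,\dots,5\}$, of one of two forms:
\begin{itemize}
\item $q=q'=\gen$, and $\Delta$ is $(1,0,0)$ or $(0,1,0)$;
\item $q\in Q$, and $(q,\Delta,q')$ is the step that $\cM$ prescribes when
$a>0$ iff $2\mid\rho$, and $b>0$ iff $3\mid\rho$.
\end{itemize}
The \emph{multiplier} of $m$ is $\mu=2^{\Delta_1}3^{\Delta_2}$. By (M1), we
have $\mu>1$, and both $\mu\rho$ and $6\mu$ are integers.

The states of $\cV_A$ are the main states, the moves, and three states $\dead$,
$\out$ and $\tail$. The initial configuration is $(q_0;0;1,0)$. The transitions
are as follows.
\begin{enumerate}[(i)]
\item For each move $m=(q,\rho,\Delta,q')$,
\[
q\xrightarrow{(0;\,-\rho,\,\mu\rho)}m,\qquad
m\xrightarrow{(0;\,-6,\,6\mu)}m,\qquad
m\xrightarrow{(\Delta;\,0,\,0)}q'.
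\]
\item Loops $(0;1,-1)$ and $(0;-1,1)$ at each main state.
\item Two loops at $\gen$, one incrementing $c$ and one decrementing $x$, and
null transitions from $q_0$ to $\gen$ and from $\gen$ to $\dead$.
\item A transition decrementing $x$ from $\gen$ to each state in
$Q\cup\{\out,\tail\}$.
\item A null transition from each signal state to $\out$, a transition
decrementing $x$ from $\out$ to $\tail$, and a loop decrementing $c$ at
$\tail$.
\item A null loop at each state other than $\dead$, $\out$ and $\tail$.
\end{enumerate}
Let $N_A$ be the net with seven places that encodes $\cV_A$. Its reachability
set can be described exactly.

\begin{lemma}\label{lem:reach}
A configuration $(s;v;x,y)$ is reachable if and only if the condition listed
for its state holds.
\begin{itemize}
\item $s\in\{\gen,\dead\}$: $x+y\leq F(v)$.
\item $s\in Q$: either $x+y<F(v)$, or $x+y=F(v)$ and $(s,v)\in H$.
\item $s=\out$: either $x+y<F(v)$, or $x+y=F(v)$ and $(q,v)\in H$ for some
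signal state $q$.
\item $s=\tail$: $x+y<F(v)$.
\item $s=(q,\rho,\Delta,q')$: $(q;v;x+j,y-\mu j)$ is reachable for some
$j\equiv\rho\pmod 6$ with $0\leq\mu j\leq y$.
\end{itemize}
\end{lemma}

\begin{proof}
The last item restates (i). We prove that the other conditions are necessary by
induction along a run, treating a passage through a move as one step.

Transitions (ii)--(vi) preserve the conditions. Indeed, they do not change
$F(v)$ or raise $x+y$. Those in (iv), and the one from $\out$ to $\tail$, lower
$x+y$. They change $c$ only at $\gen$ and $\tail$, where the conditions ignore
it.

A passage from $(q;v;x,y)$ through a move removes $j\leq x$ tokens from $x$,
where $j\equiv\rho\pmod6$. It ends in $(q';v+\Delta;x',y')$ with
\[
x'+y'=x+y+(\mu-1)j\;\leq\;\mu(x+y)\;\leq\;\mu F(v)=F(v+\Delta).
\]
Since $\mu>1$, equality throughout forces $j=x+y=F(v)$. Suppose that this
happens and that $q\in Q$. Then $(q,v)\in H$ by induction. Also
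$F(v)\equiv\rho\pmod6$, so $2\mid\rho$ iff $a>0$, and $3\mid\rho$ iff $b>0$.
The move is therefore the step taken by $\cM$, and $(q',v+\Delta)\in H$.

Conversely, from $(q;v;F(v),0)$ we can take any move at $q$ with
$\rho\equiv F(v)\pmod6$ and $v+\Delta\geq0$, choosing $j=F(v)$. The loops (ii)
then give every pair $(x',y')$ with sum $F(v+\Delta)$. This yields all
configurations with $x+y=F(v)$ along $H$, and all those at $\gen$ with $c=0$.
The loops in (iii) give the remaining configurations at $\gen$. All other
listed configurations outside the moves are one transition away from these.
\end{proof}

For $e\in\Nat$, consider the modal formula
\[
\psi_e\;=\;\Box^{-1}\Box\Diamond\top\;\wedge\;\Diamond^{e+1}\top\;\wedge\;
\Box^{e+2}\bot .
\]
It says that no predecessor has a deadlock successor, and that the longest
outgoing path has length $e+1$. Let $\varphi_e$ be the two-variable sentence of
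$\FO(\to)$ stating that some vertex satisfies $\psi_e$.

\begin{lemma}\label{lem:lower}
$e\in A$ if and only if $\PURG(N_A)\models\varphi_e$.
\end{lemma}

\begin{proof}
Let $e\in A$. By (P1), some $(q,v)\in H$ has a signal state and $c=e$. Then
$\gamma=(\out;v;F(v),0)$ is reachable, and its unique maximal path has length
$e+1$. The configuration $(\gen;v;F(v)+1,0)$ is not reachable. Hence every
reachable predecessor of $\gamma$ is in a signal state. A successor of such a
predecessor is either $\gamma$ or has a null loop, so it is not a deadlock.
Thus $\gamma$ satisfies $\psi_e$.

Conversely, let a reachable $\gamma=(s;v;x,y)$ satisfy $\psi_e$. It has a
successor but no infinite path, so $s\in\{\out,\tail\}$. If $x+y<F(v)$, then
$(\gen;v;x+1,y)$ is a reachable predecessor of $\gamma$ with a deadlock
successor in state $\dead$. This is excluded. By Lemma~\ref{lem:reach}, we get
$s=\out$ and $(q,v)\in H$ for a signal state $q$, so $c\in A$. The maximal path
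from $\gamma$ is nonempty, hence has length $c+1$. Therefore $c=e$.
\end{proof}

\subsection{Counting local patterns with an oracle}
We now show that the theory of $N_A$ reveals nothing beyond $A$. Fix a radius
$r$. The \emph{view} of $w\in\Nat^5$ is the set of pairs $(s,\delta)$, with $s$
a state and $\delta\in[-r,r]^5$, such that $(s,w+\delta)$ is a reachable
configuration. A view \emph{occurs above} $v\in\Nat^3$ if it is the view of
$(v;x,y)$ for some $x,y\in\Nat$. Our aim is to count the vectors with a given
nonempty view. We first remove $x$ and $y$ from the problem, and then use the
shape of the run.

Lemma~\ref{lem:reach} and quantifier elimination give finitely many
quantifier-free Presburger formulae $\theta_{s,h}$, indexed by states $s$ and
sets $h\subseteq Q$, with the following property. For $v\in\Nat^3$ and
$x,y\in\Zed$,
\begin{equation}\label{eq:theta}
(s;v;x,y)\text{ is reachable}\iff\theta_{s,h}(x,y,F(v)),
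\quad\text{where }h=\{q:(q,v)\in H\}.
\end{equation}
Let $L$ be given by Lemma~\ref{lem:period} for a positive bound on their
coefficients and moduli. Choose $\kappa\geq1$ such that
$2^{i+\kappa}\equiv2^i$ and $3^{i+\kappa}\equiv3^i\pmod L$ for all $i\geq L$.
Neither $L$ nor $\kappa$ depends on $r$.

The \emph{trace} of $v=(a,b,c)$ is the part of the run that lies close to $v$:
\[
\Pi(v)=\{(q,\delta)\in Q\times[-r,r]^3:(q,v+\delta)\in H\}.
\]
Given a threshold $R$, the \emph{signature} of $v$ is
\[
\bigl(\min(v,R),\ a\bmod\kappa,\ b\bmod\kappa,\ \Pi(v)\bigr),
\]
where the minimum is taken in each coordinate. There are finitely many
signatures, and the signature of $v$ is computable.

\begin{lemma}\label{lem:signature}
From $r$ one can compute a threshold $R$ for which the set of views occurring
above a vector depends only on its signature.
\end{lemma}

\begin{proof}
Put $u=\min(v,r)$ and $z=F(v-u)$. For $\delta\in[-r,r]^3$, we have
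$v+\delta\geq0$ iff $u+\delta\geq0$, and in that case
$F(v+\delta)=F(u+\delta)\,z$. By~\eqref{eq:theta}, the statement
``$x,y\geq0$ and $(v;x,y)$ has view $W$'' is therefore a quantifier-free
formula $\chi(x,y,z)$ computable from $W$, $u$ and $\Pi(v)$. Its moduli and its
coefficients of $x$ and $y$ respect the bound that defines $L$. For the given
$r$ there are finitely many such formulae. Lemma~\ref{lem:period} gives a
common threshold $z_0$ for them.

Take $R=r+L+z_0$. Two vectors with the same signature have the same $u$ and the
same trace. Their first coordinates are equal, or else are both at least $R$
and congruent modulo $\kappa$. The same holds for their second coordinates.
Hence their values of $z$ are equal, or else are both at least $z_0$ and
congruent modulo $L$. In either case, $\exists x\exists y\,\chi$ has the same
truth value for both.
\end{proof}

From now on $R$ is this threshold. A signature is \emph{recurrent} if
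infinitely many vectors have it.

\begin{lemma}\label{lem:recurrent}
There is an algorithm with oracle $A$ that, given $r$, lists the recurrent
signatures and a finite set $X\subseteq\Nat^3$ containing every vector whose
signature is not recurrent.
\end{lemma}

\begin{proof}
We first treat empty traces. Let $v$ have a coordinate that is at least $R$.
Adding multiples of $\kappa$ to this coordinate preserves the first three
components of the signature. It also leaves either $(a,b)$ or $c$ fixed. Along
the run, both $a+b$ and $c$ tend to infinity, by (M2) and (P2). So all but
finitely many of the resulting vectors have an empty trace. The recurrent
signatures with empty trace are thus exactly the tuples
$(\min(v,R),a\bmod\kappa,b\bmod\kappa,\emptyset)$ with $v\notin[0,R-1]^3$. We
list them, and put $[0,R-1]^3$ into $X$.

We turn to nonempty traces. A vector is \emph{near round $n$} if it differs by
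at most $r$ in each coordinate from the counters of some configuration of that
round. Let $S_n$ be the set of signatures of the vectors near round $n$. It is
computable from $n$ and $r$. For a modulus $L'$ and $n\geq1$, define the
\emph{kind} of round $n$ as
\[
\bigl((\ell_i,\lambda_i)_{i=n-1,n,n+1},\ G_{n-1}\bmod L'\bigr).
\]
We claim that $L'$ can be chosen independently of $r$ so that $S_n$ depends
only on the kind of round $n$ for all $n\geq n_0$, where $n_0$ is computable
from $r$ with oracle $A$.

By (P2) and (M2), we can find a round from which on $c_n\geq R+r$ and
$G_{n-1}>4r$. Consider such an $n$, and a vector $v=(a,b,c_n+\eta)$ near round
$n$, where $|\eta|\leq r$. Its last coordinate is at least $R$. A configuration
that contributes to $\Pi(v)$ has a value of $a+b$ within $4r$ of the interval
$[G_n,G_{n+1}]$. By (M2), it belongs to round $n-1$, $n$ or $n+1$.

Fix the three pairs $(\ell_i,\lambda_i)$. They determine $c_{n-1}-c_n$ and
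$c_{n+1}-c_n$. They also express $G_n$ and $G_{n+1}$ as rational multiples of
$z=G_{n-1}$. By (M3), for each $\eta$ and each signature $\sigma$, the statement
\[
\text{``$(a,b,c_n+\eta)\in\Nat^3$ is near round $n$ and has signature $\sigma$''}
\]
is a computable quantifier-free formula in $(a,b,z)$. It is a Boolean
combination of comparisons of $a$ and $b$ with constants, congruences modulo
$\kappa$, and the formulae of (M3) with $a,b$ shifted by constants and with
denominators cleared. Its moduli and its coefficients of $a$ and $b$ are
therefore bounded independently of $r$. Lemma~\ref{lem:period}, applied to the
variables $a$ and $b$, gives $L'$ and a computable threshold for $z$. Since
$G_{n-1}$ tends to infinity, the claim follows.

There are finitely many kinds, and they do not depend on $r$. We build two
finite pieces of information into the algorithm: the list of kinds that occur
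infinitely often, and a round after which no other kind occurs. Increase $n_0$
beyond that round. Simulate $\cM$ until each listed kind has occurred at some
$n\geq n_0$, and take the union of the corresponding sets $S_n$. By the claim,
this union equals $\bigcup_{n\geq n_0}S_n$. Each of its members occurs near
infinitely many rounds. It is therefore recurrent, because a vector is near
only finitely many rounds.

Every other signature with nonempty trace belongs only to vectors within
distance $r$ of the finite part of the run that precedes round $n_0$. Such a
signature is not recurrent, and we add all these vectors to $X$.
\end{proof}

\begin{theorem}\label{thm:main}
From a program enumerating a set $A\subseteq\Nat$, one can construct a Petri
net $N_A$ with seven places such that:
\begin{enumerate}[(1)]
\item for every $e$, the two-variable sentence $\varphi_e$ holds in
$\PURG(N_A)$ if and only if $e\in A$;
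\item the $\FO(\to,=)$ theory of $\PURG(N_A)$ is decidable with oracle $A$, by
an algorithm that may depend on the program.
\end{enumerate}
\end{theorem}

\begin{proof}
The construction is effective, and (1) is Lemma~\ref{lem:lower}.

For (2), we first compute the number, in $\Nat\cup\{\infty\}$, of vectors in
$\Nat^5$ with a given nonempty view $W$ of radius $r$. Above any given $v$,
Lemma~\ref{lem:reach} effectively bounds the pairs $(x,y)$ that have a nonempty
view. So the occurrences of $W$ above $v$ can be counted. Apply
Lemma~\ref{lem:recurrent}, and find by search one vector for each recurrent
signature. If $W$ occurs above one of them, then it occurs infinitely often, by
Lemma~\ref{lem:signature}. Otherwise the same lemma shows that all its
occurrences lie above $X$, and we count them.

Let $D$ bound the absolute values of the entries of the effects of $\cV_A$. An
edge between two reachable configurations depends only on their states and on
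the difference of their counters. Hence the ball of radius $k$ around a
reachable configuration $(s,w)$ is computable from $s$ and the view of $w$ of
radius $kD$. By summing the counts above, we can evaluate every Hanf sentence.
The graph has bounded degree, so Theorem~\ref{thm:hanf} completes the proof.
\end{proof}

The main theorem of~\cite{DDMM} follows, for the fixed sentence $\varphi_0$ and
nets with seven places. Given $i$, apply (1) to a program that enumerates
$\{0\}$ if $i\in\Halt$, and nothing otherwise.

\subsection{The possible degrees}
Locality also gives an upper bound that holds for all nets.

\begin{proposition}\label{prop:upper}
The set of pairs $(N,\varphi)$ with $\varphi\in\FO(\to,=)$ and
$\PURG(N)\models\varphi$ is truth-table reducible to $\Halt$. For each net $N$,
the $\FO(\to,=)$ theory and the $\FO(\to)$ theory of $\PURG(N)$ have c.e.\
Turing degree.
\end{proposition}

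\begin{proof}
The degree of $\PURG(N)$ is at most twice the number of transitions. By
Theorem~\ref{thm:mayr}, we can enumerate the reachable markings and compute
their balls. Hence the set of true Hanf sentences is c.e., uniformly in $N$. By
Theorem~\ref{thm:hanf}, the $\FO(\to,=)$ theory is uniformly truth-table
reducible to this set. The set is in turn decidable from the theory. This
proves the assertions with equality.

Call two vertices \emph{twins} if they have the same successors and the same
predecessors. This equivalence is definable in $\FO(\to)$ and compatible with
$\to$. So the $\FO(\to)$ theory of the graph is many-one equivalent to the
$\FO(\to,=)$ theory of its quotient. The graph is connected, so twins are at
distance at most two. The quotient therefore has computable classes, computable
balls and bounded degree, and the previous argument applies to it.
\end{proof}

\begin{corollary}\label{cor:degrees}
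The Turing degrees of the $\FO(\to)$ theories of the graphs $\PURG(N)$ are
exactly the c.e.\ degrees. Each is attained by a net with seven places, whose
two-variable theory and set of valid modal formulae have that same degree.
\end{corollary}

\begin{proof}
For $N_A$, each of the three sets is decidable with oracle $A$. Each also
decides $A$, through $\varphi_e$ or through the validity of $\neg\psi_e$.
Proposition~\ref{prop:upper} excludes all other degrees.
\end{proof}

\begin{corollary}\label{cor:universal}
The two-variable $\FO(\to)$ theory of $\PURG(N_{\Halt})$ is many-one complete
for the sets that are truth-table reducible to $\Halt$. It is thus undecidable,
and many-one equivalent to $\FO(\to,=)$ model checking on the reachability
graphs of all nets.
\end{corollary}

\begin{proof}
In a Boolean combination of statements $e\in\Halt$, replace each statement by
$\varphi_e$. The result is a two-variable sentence. Membership in the class,
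for both problems, is given by Proposition~\ref{prop:upper}.
\end{proof}

Automatic structures have decidable theories~\cite{BG}, so $\PURG(N_{\Halt})$
has no automatic presentation. In~\cite[Corollary~3.4]{DDMM}, only an algorithm
that produces such presentations was ruled out.

\section{Theories of the Reachability Relation}\label{sec:star}

With $\tos$, locality no longer limits the theory, and we shall interpret
arithmetic. The numbers will be configurations of a $3$-VASS, and
multiplication will come from a weak computation of the triangular numbers
$T(n)=n(n+1)/2$.

The difficulty is to recognise control states. An existential formula over
$\tos$ can only assert that some finite pattern occurs. We therefore begin with
a system in which few finite posets occur. We then insert some of the missing
posets and use them as names.

\subsection{A system with few order patterns}

\noindent\emph{Construction.} The $3$-VASS $\cV_0$ has counters $(x,y,z)$, and
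$e_1,e_2,e_3$ denote the unit vectors. Let $\Lambda$ be the set of the five
linear forms $x$, $y$, $z$, $x+y$ and $x+z$. A state is \emph{free} if it has
all six loops $\pm e_i$. The states and transitions are as follows.
\begin{itemize}
\item A state $o$ without loops. Its configurations are called \emph{points},
and are identified with vectors of $\Nat^3$.
\item For each $\ell\in\Lambda$, a state $s_\ell$ with a null transition to
$o$. Its loops are all the effects $\delta$ of the form $\pm e_i$ or $e_i-e_j$
with $\ell(\delta)=0$.
\item A state $p$ with loops $\pm(-1,1,1)$ and $-e_3$, and a state $p'$ with
loops $\pm(1,-1,0)$ and $-e_3$. There are null transitions from $p$ to $p'$ and
from $p'$ to $o$, and a transition with effect $e_1$ from $p'$ to $p$.
\item Free states called \emph{anchors}. For each $s$ among $o$, $p'$ and the
$s_\ell$, there are anchors $s^-$ and $s^+$, with null transitions from $s^-$
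to $s$ and from $s$ to $s^+$. For each $\delta\in\{e_1,2e_1,e_2,e_3\}$, there
is an anchor $t_\delta$, entered from $o$ with effect $-\delta$.
\item A free state $\iota$, with a null transition to every other state.
\end{itemize}
The initial configuration is $(\iota,0)$, so every configuration is reachable.
The loops at $s_\ell$ connect any two vectors on which $\ell$ agrees. Hence
\begin{equation}\label{eq:level}
(s_\ell,v)\tos(s_\ell,v')\iff(s_\ell,v)\tos(o,v')\iff\ell(v)=\ell(v').
\end{equation}
For a configuration in state $p$ or $p'$, put $n=x+y$. In state $p$, its
\emph{rank} is $2n$ and its \emph{potential} is $z+x-T(n)$. In state $p'$, its
rank is $2n+1$ and its potential is $z-T(n)$.

\begin{lemma}\label{lem:triangle}
Let $\gamma$ and $\gamma'$ have states in $\{p,p'\}$. Then $\gamma\tos\gamma'$
if and only if the rank of $\gamma$ is at most that of $\gamma'$ and the
potential of $\gamma$ is at least that of $\gamma'$. Moreover,
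$\gamma\tos(o,v)$ if and only if $\gamma\tos(p',v)$.
\end{lemma}

\begin{proof}
No path leaves $\{p,p'\}$ and returns. The loops $-e_3$ lower the potential,
and the other loops preserve it. All loops preserve the rank. The transition
from $p$ to $p'$ raises the rank by one and lowers the potential by $x$. The
transition from $p'$ to $p$ raises the rank by one and lowers the potential by
$y$. So the conditions are necessary.

Call a configuration \emph{normal} if it has state $p$ and $x=0$, or state $p'$
and $y=0$. A normal configuration is determined by its rank and potential. By
the reversible loops, each configuration is mutually reachable with the normal
one of the same rank and potential. From a normal configuration, the rank can
be raised by one without changing the potential. We can thus go from $\gamma$
to a normal configuration with the rank of $\gamma'$, and then lower $z$ until
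we reach the normal form of $\gamma'$.

The last assertion holds because a path from $\gamma$ can enter $o$ only by the
null transition from $p'$, and no cycle passes through $o$.
\end{proof}

\begin{lemma}\label{lem:few}
As $(\gamma_1,\dots,\gamma_n)$ ranges over the $n$-tuples of configurations of
$\cV_0$, the relation $\{(i,j):\gamma_i\tos\gamma_j\}$ takes at most
$2^{O(n\log n)}$ values.
\end{lemma}

\begin{proof}
A \emph{comparison} is a relation $f(\gamma)\leq f'(\gamma')$, where $f$ and
$f'$ are arbitrary integer-valued functions on configurations. Any property of
$\gamma$ alone, or of $\gamma'$ alone, is a comparison.

The relation $\gamma\tos\gamma'$ is a Boolean combination of finitely many
comparisons. To see this, distinguish cases according to the two states. If one
of them is free, the relation depends only on the other configuration. Between
points it is equality. In the remaining cases it is empty, or is described
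by~\eqref{eq:level} or by Lemma~\ref{lem:triangle}.

On an $n$-tuple, a comparison is determined by the relative order of $2n$
integers. There are at most $(2n)^{2n}$ such orders.
\end{proof}

\subsection{Naming states by finite posets}
Let $P$ be the poset of strongly connected components of the configuration
graph of $\cV_0$, ordered by reachability. The configurations of each anchor
form one element of $P$. Embeddings of posets are required to preserve and
reflect the order.

We use two notions from modular decomposition~\cite{Gallai}. A subset $S$ of a
poset is a \emph{module} if each element outside $S$ is below all of $S$, above
all of $S$, or incomparable with all of $S$. A poset is \emph{prime} if its
only module with more than one element is the whole poset.

\begin{lemma}\label{lem:prime}
There are finite posets $B_\alpha$, one for each anchor $\alpha$, that have the
same size and are pairwise non-isomorphic, such that each $B_\alpha$ is
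connected and prime, has no least or greatest element, and does not embed in
$P$.
\end{lemma}

\begin{proof}
Take $n\geq2$ lower and $n$ upper elements. Each of the $2^{n^2}$ bipartite
graphs between them defines a poset. Two given elements on the same side have
the same neighbours with probability $2^{-n}$, and have no common neighbour
with probability $(3/4)^n$. So, for large $n$, at least half of the graphs are
connected and have no two elements with the same neighbours.

Such a poset is prime. Suppose that $S$ is a proper module with at least two
elements. By connectedness, some element outside $S$ is comparable with an
element of $S$. It is then above all of $S$ or below all of $S$, so $S$ lies on
one side. The other side is thus outside $S$, and all elements of $S$ have the
same neighbours, a contradiction.

By Lemma~\ref{lem:few}, only $2^{O(n\log n)}$ of these labelled posets embed in
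$P$. Each isomorphism class contains at most $(2n)!$ of them. For large $n$, as
many classes remain as we need.
\end{proof}

\noindent\emph{Construction.} We obtain $\cV_*$ from $\cV_0$ by replacing each
anchor $\alpha$ with a \emph{block} of free states, one for each element of
$B_\alpha$. Inside the block there is a null transition from $i$ to $j$
whenever $i<j$ in $B_\alpha$. Each transition between $\alpha$ and another
state is copied for every state of the block.

No path of $\cV_0$ leaves an anchor and returns to it. So the poset $P_*$ of
components of $\cV_*$ is $P$ with each anchor $\alpha$ replaced by $B_\alpha$.
More precisely, each block is a module isomorphic to $B_\alpha$, and two
elements that are not in a common block compare as their images in $P$ do.

Encode $\cV_*$ as in Section~\ref{sec:encoding}, with its configurations in
layer $k$. We add transitions that make the other layers trivial. For each
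$0\leq i\leq k+1$, they consume $(i,k+1-i)$ from the control places, and do one
of the following:
\begin{itemize}
\item return these tokens unchanged, and add or remove one token on a counter;
\item return these tokens with one of them moved to the other control place.
\end{itemize}
They are disabled in the layers up to $k$, and they make each higher layer
strongly connected. Finally we add a transition without arcs, so that $\toplus$
and $\tos$ coincide.

Call the resulting net $N_*$. It has five places. Its reachability set is all
of layer $k$, so this set is semilinear and exactly three places are unbounded.
Outside layer $k$, the relation $\tos$ is symmetric.

\begin{lemma}\label{lem:name}
Let $(\gamma_i)_{i\in B_\alpha}$ be markings of $N_*$ such that
$\gamma_i\tos\gamma_j$ if and only if $i\leq j$. Then they lie in layer $k$,
and their states are exactly the states of the block of $\alpha$.
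\end{lemma}

\begin{proof}
Every element of $B_\alpha$ is strictly comparable with another one, so every
$\gamma_i$ lies in layer $k$. We obtain an embedding of $B_\alpha$ in $P_*$.
The preimage of each block is a module of $B_\alpha$. If all these preimages
had at most one element, collapsing the blocks would embed $B_\alpha$ in $P$.
By primality, the whole image therefore lies in one block. The blocks all have
the same size and are pairwise non-isomorphic, so the image is the entire block
of $\alpha$.
\end{proof}

\subsection{Interpreting arithmetic}

\begin{theorem}\label{thm:star}
There is a Petri net $N_*$ with five places, three of them unbounded, and a
semilinear reachability set, such that for each of the structures $\URG(N_*)$
and $\UG(N_*)$:
\begin{enumerate}[(1)]
\item the $\exists\FO(\tos)$ theory is many-one equivalent to $\Halt$;
\item the $\FO(\tos)$ theory is many-one equivalent to true arithmetic.
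\end{enumerate}
The same holds with $\toplus$ in place of $\tos$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mayr}, both structures are computable. So their existential
theories are c.e., and their full theories reduce to true arithmetic. The
converse reductions will use the same formulae in both structures.

Take variables $\mathsf w_{\alpha,i}$ for all anchors $\alpha$ and all
$i\in B_\alpha$. Let $\mathit{Names}(\bar{\mathsf w})$ be the quantifier-free
formula stating, for each $\alpha$, that
$\mathsf w_{\alpha,i}\tos\mathsf w_{\alpha,j}$ holds exactly when $i\leq j$. It
is satisfiable, and Lemma~\ref{lem:name} describes all its solutions. Fix any
solution, and put
\begin{gather*}
\alpha\prec\mathsf u\;:=\;\bigwedge_i\mathsf w_{\alpha,i}\tos\mathsf u,\qquad
\mathsf u\prec\alpha\;:=\;\bigwedge_i\mathsf u\tos\mathsf w_{\alpha,i},\\
\mathit{In}_s(\mathsf u)\;:=\;s^-\prec\mathsf u\ \wedge\ \mathsf u\prec s^+.
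\end{gather*}
The first two formulae force $\mathsf u$ into layer $k$. They fail inside the
block of $\alpha$, since $B_\alpha$ has no greatest or least element. Hence
$\mathit{In}_s$ holds at every configuration with state $s$, and only at
configurations whose state is in the same strongly connected component of the
control graph as $s$. Thus $\mathit{In}_o$ and $\mathit{In}_{s_\ell}$ define
the states $o$ and $s_\ell$, and $\mathit{In}_{p'}$ implies that the state is
$p$ or $p'$.

On points, $\tos$ is equality, and $\mathsf u\prec t_\delta$ means
$\mathsf u\geq\delta$. So we can say without quantifiers that a given
coordinate is $0$, or that the first coordinate is $1$. By~\eqref{eq:level},
two points $\mathsf u,\mathsf u'$ agree on $\ell\in\Lambda$ if and only if
\[
\exists\mathsf v\ \bigl(\mathit{In}_{s_\ell}(\mathsf v)\wedge
\mathsf v\tos\mathsf u\wedge\mathsf v\tos\mathsf u'\bigr).
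\]

Represent $n\in\Nat$ by the point $(n,0,0)$. The set of numbers and the
constants $0$ and $1$ have quantifier-free definitions. Given numbers $m$ and
$n$, we define the following points existentially.
\begin{itemize}
\item $(0,n,0)$ is the point with $x=z=0$ that agrees with $(n,0,0)$ on $x+y$.
\item $(m,n,0)$ is the point with $z=0$ that agrees with $(m,0,0)$ on $x$ and
with $(0,n,0)$ on $y$.
\item $(m+n,0,0)$ is the number that agrees with $(m,n,0)$ on $x+y$.
\end{itemize}
This defines addition. Exchanging $y$ and $z$ in the first two items defines
the point $(m,0,n)$.

Next, $m=T(n)$ holds if and only if
\begin{align*}
\exists\mathsf v\ \bigl(\mathit{In}_{p'}(\mathsf v)
&\wedge\mathsf v\tos(0,0,0)\wedge\neg\,\mathsf v\tos(0,0,1)\\
&\wedge\mathsf v\tos(n,0,m)\wedge\neg\,\mathsf v\tos(n,0,m+1)\bigr).
\end{align*}
Here the four points are introduced by existential quantifiers in front of the
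formula. By Lemma~\ref{lem:triangle}, the first line forces $\mathsf v$ to have
rank at most $1$ and potential $0$, and it is satisfied by $(p',0)$. Any such
$\mathsf v$ reaches the point $(n,0,j)$ exactly when $j\leq T(n)$. This proves
the equivalence. The identity
\[
T(m+n)=T(m)+T(n)+mn
\]
now gives an existential definition of multiplication.

For every solution of $\mathit{Names}$, we have thus defined a copy of
$(\Nat,0,1,+,\times)$. Given an arithmetic sentence $\chi$, let
$\chi'(\bar{\mathsf w})$ be its translation, with quantifiers restricted to
numbers. Then $\chi$ is true if and only if
$\exists\bar{\mathsf w}\,(\mathit{Names}\wedge\chi')$ holds. This proves (2).

Solvability of a Diophantine equation over $\Nat$ is expressed by an
existentially quantified conjunction of atoms of the forms $u=0$, $u=1$,
$u+u'=u''$ and $uu'=u''$. Its translation is existential. This problem is
many-one complete for the c.e.\ sets, by the
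Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}. This proves (1).
Finally, $\toplus$ and $\tos$ coincide in $N_*$.
\end{proof}

Theorem~\ref{thm:star} shows that the problems in Open problems~3, 4 and~5
of~\cite{DDMM} are undecidable. They concern, respectively, the existential
fragment, the structure $\UG$, and nets with semilinear reachability sets. Open
problem~2 concerns \emph{forward} formulae, in which the left variable of each
atom is bound before the right one.

\begin{corollary}\label{cor:forward}
The forward $\FO(\tos)$ theory of $\URG(N_*)$ is many-one equivalent to true
arithmetic.
\end{corollary}

\begin{proof}
Since $\tos$ is reflexive and transitive, $\mathsf u\tos\mathsf v$ is
equivalent to
$\forall\mathsf z\,(\mathsf v\tos\mathsf z\Rightarrow\mathsf u\tos\mathsf z)$.
Replacing each atom in this way, with $\mathsf z$ fresh, turns any sentence
into an equivalent forward one.
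\end{proof}

\subsection{On the number of places}
Known semilinearity results show that three unbounded places are necessary.

\begin{proposition}\label{prop:two}
If a net $N$ has at most two unbounded places, then the first-order theory of
$\URG(N)$ is decidable.
\end{proposition}

\begin{proof}
Store the bounded places in a control state, and split each transition into a
consuming step and a producing step. This gives a $2$-VASS, whose reachability
relation is semilinear~\cite{LS04}. The domain and all relations of $\URG(N)$
are therefore definable in Presburger arithmetic, as
in~\cite[Proposition~2.6]{DDMM}.
\end{proof}

With five places in total, self-loops are also needed. A recent preprint of
Chen, Fu and Fu shows that five-dimensional vector addition systems without
states have semilinear reachability relations~\cite[Corollary~1.4]{CFF}. This
covers the five-place nets in which no place is both an input and an output of
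a transition. None of our proofs depends on that result.

\section{Concluding Remarks}

The undecidability found in~\cite{DDMM} for $\to$, $\tos$ and $\toplus$ is
already present in individual reachability graphs. Table~\ref{tab} summarises
what one net can achieve. It also separates the predicates. The one-step
relation gives exactly the c.e.\ degrees, whereas the reachability relation
gives true arithmetic even when the reachability set is semilinear.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Language and structure & Net as input~\cite{DDMM} & One fixed net\\\hline
$\FO(\to)$, $\URG$ & undecidable &
exactly the c.e.\ degrees (Cor.~\ref{cor:degrees})\\
two-variable $\FO(\to)$, $\URG$ & undecidable &
every c.e.\ degree (Cor.~\ref{cor:degrees})\\
modal validity with $\Box,\Box^{-1}$, $\URG$ & undecidable &
every c.e.\ degree (Cor.~\ref{cor:degrees})\\\hline
$\FO(\tos)$ or $\FO(\toplus)$, $\URG$ & undecidable &
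true arithmetic (Thm.~\ref{thm:star})\\
the same, $\Reach(N)$ semilinear & open &
true arithmetic (Thm.~\ref{thm:star})\\
$\FO(\tos)$, $\UG$ & open & true arithmetic (Thm.~\ref{thm:star})\\
forward $\FO(\tos)$, $\URG$ & open &
true arithmetic (Cor.~\ref{cor:forward})\\
$\exists\FO(\tos)$, $\URG$ & open & halting problem (Thm.~\ref{thm:star})
\end{tabular}
\caption{Summary. Seven places suffice in the upper part, and five in the lower
part.}\label{tab}
\end{table}

Two directions remain. First, the net $N_*$ comes from a counting argument, and
a small explicit net with the same existential theory up to many-one
equivalence would be of interest. Second, we do not claim that the number of
places in Theorem~\ref{thm:main} is minimal. Our nets have five unbounded
places, while Proposition~\ref{prop:two} only shows that three are necessary.

\begin{openproblem}
Is there a net $N$ with three unbounded places such that the $\FO(\to)$ theory
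of $\PURG(N)$ is undecidable?
\end{openproblem}

\end{document}
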